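# The optimal order of convergence of limited-memory derivative-free methods for monotone nonlinear equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the attainable order of convergence of a derivative-free method depends on its storage. The equations considered are uniformly monotone and Lipschitz in $\mathbf R^n$, with a Jacobian that is Lipschitz near the solution. A method stores $m$ vectors, applies fixed preconditioners, and forms linear combinations whose coefficients may depend arbitrarily on its whole history. For $15\le m\le n$ and exact arithmetic, we prove that the best R-order per function evaluation, $\rho(n,m)$, satisfies
$$n\log\rho(n,m)=\log m+O(\log\log m).$$
This estimate is attained by a globally convergent hyperplane projection method that uses $O(mn)$ storage and $O(mn)$ operations per evaluation. The matching limit also holds for randomized methods. For gradient systems, access to the potential, as used in modified secant equations, raises the leading term by at most a factor of two.

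**Keywords** Nonlinear equations · Limited memory · Order of convergence · Hyperplane projection · Secant equation · Lower bounds

**Mathematics Subject Classification** 65H10 · 65Y20 · 90C53 · 90C56 · 65F10

## 1 Introduction

For large systems of nonlinear equations, storage often decides which methods can be used. We study the system
$$F(x)=0,\qquad x\in\mathbf R^n, \tag{1.1}$$
where, for some constants $\mu,\Lambda>0$ and all $x,y$,
$$(F(x)-F(y))^T(x-y)\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le\Lambda\|x-y\|. \tag{1.2}$$
It has a unique solution $x^*$. Let $\mathcal F_n$ be the class of such maps whose Jacobian exists and is Lipschitz near $x^*$.

Conjugate gradient (CG) methods for (1.1) keep only a few vectors. Waziri, Ahmed, Sabi'u and Halilu [21] combine the Dai–Liao direction [9] with the hyperplane projection of Solodov and Svaiter [19]. To extract more from each evaluation at no extra storage, they insert values of $\frac12\|F\|^2$ into the modified secant equations of [22, 24]. Their work raises a general question. How much speed can better scalar parameters buy when the number of stored vectors is fixed, and what is an additional vector worth?

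The classical results concern the two ends of the storage range. For minimization, restarted CG methods with accurate line searches converge $n$-step quadratically [7]. With a full matrix and points in general position, the multivariate secant method has the order $\rho_{\rm sec}$ given by $t^{n+1}=t^n+1$ [13, 17], so that $n\log\rho_{\rm sec}\sim\log n$. Shamanskii [18] and Brent [5] improved the efficiency of the discrete Newton method by reusing its Jacobian.

Limits on the order of all methods were proved for one equation by Brent, Winograd and Wolfe [6], and recently, for iterations without memory, by Colbrook [8]. Marsden et al. [15] proved that small memory slows nonsmooth convex minimization, in a model that counts bits. We know of no earlier result that determines the local order in terms of the number of stored vectors.

Let $\rho(n,m)$ be the best R-order per evaluation that a method with $m$ stored vectors can guarantee on $\mathcal F_n$. The precise model is Definition 2.1.

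**Theorem 1.1** *There are absolute constants $c,C>0$ such that, for $15\le m\le n$,*
$$\big|\,n\log\rho(n,m)-\log m\,\big|\le\log\log m+C,\qquad c\log m\le n\log\rho(n,m)\le C\log m .$$
*The lower estimates are attained by a deterministic, globally convergent method that stores $m$ vectors and $O(1)$ scalars and uses $O(mn)$ operations per evaluation.*

*If $F=\nabla f$ and every evaluation also returns $f$, the best order $\tilde\rho(n,m)\ge\rho(n,m)$ on the gradient maps in $\mathcal F_n$ satisfies*
$$n\log\tilde\rho(n,m)\le2\log m+2\log\log m+C.$$

Thus $n$ evaluations multiply the number of correct digits by $m^{1+o(1)}$ as $m\to\infty$, and no rule for the parameters does better.

The method stores a diagonal-plus-low-rank matrix $H$ chosen to make $I-F'(x^*)H$ nearly nilpotent. The recurrence that builds $H$ is a version of the induced dimension reduction method of Sonneveld and van Gijzen [12, 20]. Reusing its vectors for further right-hand sides is the idea behind Mstab [16]. Eberly et al. [10] obtained a similar trade between stored vectors and matrix–vector products in exact linear algebra, using diagonal preconditioning.

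The hard equations are built by successive perturbation, as in [6], and we use Gaussian conditioning as in [4]. The main new ingredient is a dimension count showing that a short recurrence cannot invert a generic Jacobian, even approximately and even with the best coefficients.

Section 2 fixes the model and derives the method. Section 3 proves both halves of Theorem 1.1. Section 4 gives consequences and evaluation counts, and Section 5 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_i$ for the $i$th largest singular value. Logarithms are natural and arithmetic is exact.

**Definition 2.1** An *$m$-vector method* has $m$ initial stored vectors and a finite set $\mathcal L$ of affine maps of $\mathbf R^n$, all independent of $F$. At step $k$ it

(a) selects $L\in\mathcal L$ and a linear combination $v$ of the stored vectors, and forms $Lv$;

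(b) evaluates $F$ at a linear combination $x_k$ of the stored vectors and $Lv$;

(c) replaces the stored vectors by $m$ linear combinations of these $m+1$ vectors and $F(x_k)$.

The map $L$ and all coefficients are arbitrary Borel functions of all values of $F$ seen so far and of a random seed independent of $F$.

Scalars are therefore free and unlimited, and every line search trial counts as an evaluation. The definition covers the methods of [21], limited-memory BFGS [14], Anderson acceleration [1], and restarted finite-difference Newton–Krylov methods, with or without a fixed preconditioner. It does not cover data-dependent operations on individual coordinates of the stored vectors, such as diagonal quasi-Newton updates.

Put $E_k=\min_{i\le k}\|x_i-x^*\|$. The *order* of a run is
$$\liminf_{k\to\infty}\big(\log^+(1/E_k)\big)^{1/k},$$
taken to be infinite if $x^*$ is found exactly. Then $\rho(n,m)$ is the supremum of the numbers $\rho$ for which some $m$-vector method has order at least $\rho$ on every $F\in\mathcal F_n$, almost surely.

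### 2.1 A limited-memory matrix with nilpotent error

Let $A$ have a positive definite symmetric part. Fix $1\le s\le n$ and put $d=\lceil n/s\rceil$. A *parameter* consists of a diagonal matrix $D$ and vectors $a,p_1,\dots,p_s$. Define
$$B=I-AD,\qquad w_0=Aa,\qquad \xi_{js+l}=(B^T)^jp_l\quad(j\ge0,\ 1\le l\le s).$$
The parameter is *good for $A$* if
$$\Delta_i=\det\big(\xi_\alpha^TB^{\beta-1}w_0\big)_{\alpha,\beta=1}^{i}\ne0,\qquad i=1,\dots,n. \tag{2.1}$$
Let $\Gamma$ be the finite set of parameters whose entries lie in $\{0,1,\dots,2n^3\}$.

**Lemma 2.1** *For every such $A$, the set $\Gamma$ contains a good parameter.*

*Proof* The leading principal minors of $A$ are positive. The Fisher–Fuller theorem [2, 11] states that for such a matrix there is a positive diagonal $D$ for which $DA$ has simple positive eigenvalues. Then $B$ has distinct real eigenvalues $\lambda_1,\dots,\lambda_n$. Choose $p$ and $a$ so that $p^TB^tw_0=\sum_h\lambda_h^t$ for all $t\ge0$.

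Fix $i$. Let $i_l$ count the indices $\alpha\le i$ with $\alpha\equiv l\pmod s$, and take $p_l=(B^T)^{i_1+\dots+i_{l-1}}p$. Then $\xi_1,\dots,\xi_i$ is a permutation of $p,B^Tp,\dots,(B^T)^{i-1}p$. Up to sign, $\Delta_i$ is the Gram determinant of the rows of an $i\times n$ Vandermonde matrix of full rank, so it is nonzero.

Hence each $\Delta_i$ is a nonzero polynomial in the parameter, of degree at most $2n^2$. Their product has degree at most $2n^3$ and cannot vanish on all of $\Gamma$. ∎

The construction acts on a working pair $(u,w)$ and on $s$ pivot pairs $(u_l,g_l)$, with $w=Au$ and $g_l=Au_l$. It uses two operations:
$$\begin{aligned}
\text{a $B$-step:}\quad&(u,w)\leftarrow(u-Dw,\ w-ADw),\\
\text{elimination with pivot $l$:}\quad&(u,w)\leftarrow(u,w)-\frac{p_l^Tw}{p_l^Tg_l}(u_l,g_l).
\end{aligned}$$

**Algorithm 2.1** (Construction of the pivots)

**Step 0:** Set $(u,w)=(a,Aa)$ and $i=1$.

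**Step 1:** Write $i=js+l$ with $1\le l\le s$, and save a copy of $(u,w)$. If $j\ge1$, eliminate with pivots $l,\dots,s$ in that order. Overwrite $(u_l,g_l)$ with the saved copy. If $i=n$, stop.

**Step 2:** Take a $B$-step and eliminate with pivots $1,\dots,l$ in that order. If $l=s$, take another $B$-step. Increase $i$ by one and go to Step 1.

The final pivots define a matrix $H$. Given $r\in\mathbf R^n$, start from $(u,w)=(0,r)$, eliminate with pivots $1,\dots,s$, and put $Hr=Dw-u$. Here $w=r+Au$, so
$$(I-AH)r=Bw. \tag{2.2}$$

**Lemma 2.2** *For a good parameter, Algorithm 2.1 never divides by zero, uses $n+d-1$ products with $A$, and gives $(I-AH)^d=0$.*

*Proof* We claim that, on entering Step 1 with $i=js+l$,
$$w=B^j\pi_i(B)w_0,\qquad \pi_i(B)w_0\perp\xi_1,\dots,\xi_{i-1}, \tag{2.3}$$
where $\pi_i$ is monic of degree $i-1$. This holds for $i=1$.

By (2.3), the new pivot $g_l$ is orthogonal to $p_1,\dots,p_{l-1}$. Also $p_l^Tg_l=\xi_i^T\pi_i(B)w_0\ne0$, since otherwise the coefficients of $\pi_i$ would form a null vector of the matrix defining $\Delta_i$.

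Suppose $j\ge1$. Since $B^T\xi_\alpha=\xi_{\alpha+s}$, the vector $B\pi_i(B)w_0$ is orthogonal to $\xi_1,\dots,\xi_{(j-1)s}$. The old pivots $l,\dots,s$ satisfy (2.3) with exponent $j-1$ and polynomials of lower degree. The eliminations in Step 1 therefore give
$$w=B^{j-1}\pi(B)w_0,\qquad w\perp p_1,\dots,p_s,$$
where $\pi$ is monic of degree $i$ and $\pi(B)w_0\perp\xi_1,\dots,\xi_{js}$. After the $B$-step, $w=B^j\pi(B)w_0$. This last form also holds for $j=0$, with $\pi(z)=z\pi_i(z)$.

The eliminations in Step 2 change only lower coefficients of $\pi$. They preserve its orthogonality relations and add those with $\xi_{js+1},\dots,\xi_i$. If $l=s$, the extra $B$-step raises the exponent to $j+1$. This proves (2.3) for $i+1$. The number of products is $1+(n-1)+(d-1)$.

Now put $\mathcal N_j=B^j\{\xi_1,\dots,\xi_{js}\}^\perp$, so that $\mathcal N_0=\mathbf R^n$ and $\mathcal N_{j+1}\subset\mathcal N_j$. The first $l_0=n-(d-1)s$ final pivots lie in $\mathcal N_{d-1}$. Any others lie in $\mathcal N_{d-2}$.

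If $r\in\mathcal N_j$ with $j\le d-2$, then the vector $w$ in (2.2) lies in $\mathcal N_j$ and is orthogonal to every $p_l$. Hence $Bw\in\mathcal N_{j+1}$.

If $r\in\mathcal N_{d-1}$, the first $l_0$ eliminations give $w=B^{d-1}v$ with $v\perp\xi_1,\dots,\xi_n$. These vectors form a basis because $\Delta_n\ne0$, so $w=0$. Thus $(I-AH)^d=0$. ∎

### 2.2 The projection method

Fix an integer $q\ge2$ and a cyclic ordering of $\Gamma$.

**Algorithm 2.2**

**Step 0:** Choose $z\in\mathbf R^n$ and the first parameter in $\Gamma$.

**Step 1:** Set $x=z$ and evaluate $F(x)$.

**Step 2:** Put $\varepsilon=\|F(x)\|$, and stop if $\varepsilon=0$. Run Algorithm 2.1 with each product $Av$ replaced by $(F(x+\varepsilon v)-F(x))/\varepsilon$. If some pivot has $p_l^Tg_l=0$, go to Step 4.

**Step 3:** Starting from $y=x$, perform $qd$ updates $y\leftarrow y-HF(y)$, evaluating $F$ at each new point. If $\varepsilon\le\frac12$ and $\|F(y)\|\le\varepsilon^q$, set $x=y$ and go to Step 2.

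**Step 4:** Pass to the next parameter. Find the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ for which $\hat z=z-\alpha F(z)$ satisfies $F(\hat z)^TF(z)\ge\frac\alpha2\|F(z)\|^2$. Set
$$z\leftarrow z-\frac{F(\hat z)^T(z-\hat z)}{\|F(\hat z)\|^2}F(\hat z)$$
and go to Step 1.

The pivots and the $p_l$ occupy $3s$ vectors. Twelve more suffice for $D$, $a$, $z$, $x$, $F(x)$, the working pair, its copy and the current evaluation. Each evaluation needs $O(sn)$ operations and at most one application of $D$ or of the constant map with value $a$. So Algorithm 2.2 is a $(3s+12)$-vector method.

## 3 Convergence results

### 3.1 The order attained

**Theorem 3.1** *For every $F\in\mathcal F_n$ and every starting point, Algorithm 2.2 either finds $x^*$ or its points $x$ converge to $x^*$. Its order is at least $q^{1/K}$, where $K=n+(q+1)d-1$.*

*Proof* Let $A=F'(x^*)$, whose symmetric part is positive definite by (1.2). Fix a parameter that is good for $A$, and let $H^*$ be the matrix of Lemma 2.2. We first show that Step 3 accepts whenever this parameter is used and $\varepsilon$ is small enough.

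Since $\|x-x^*\|\le\varepsilon/\mu$, each difference quotient equals $Av+O(\varepsilon)$ for bounded $v$. Algorithm 2.1 is a fixed finite sequence of products and arithmetic operations, with nonzero divisors in the exact run. Induction along this sequence gives $H=H^*+O(\varepsilon)$.

The points $y_0=x,\dots,y_{qd}$ of Step 3 have residuals $O(\varepsilon)$, so they lie within $O(\varepsilon)$ of $x^*$. Averaging the Jacobian along each update gives
$$F(y_{i+1})=\big(I-AH^*+O(\varepsilon)\big)F(y_i).$$
By Lemma 2.2, a product of $d$ such matrices is $O(\varepsilon)$. Hence $\|F(y_{qd})\|=O(\varepsilon^{q+1})\le\varepsilon^q$ for small $\varepsilon$. The new residual is smaller, so all later cycles are accepted too.

Suppose Step 4 is executed infinitely often. Its line search gives $\alpha\ge\alpha_0=1/(2\Lambda+1)$, and $\|F(\hat z)\|\le(1+\Lambda)\|F(z)\|$. The new point $z^+$ is the projection of $z$ onto a half-space that contains $x^*$ by monotonicity. Therefore
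$$\|z^+-x^*\|^2\le\|z-x^*\|^2-\|z^+-z\|^2,\qquad \|z^+-z\|\ge\frac{\alpha_0^2}{2(1+\Lambda)}\|F(z)\|.$$
It follows that $F(z)\to0$. By Lemma 2.1, a good parameter is eventually tried with a sufficiently small residual. After that Step 4 is never reached, a contradiction.

So, unless the algorithm stops, all cycles from some point on are accepted. Each costs $K$ evaluations, and after $i$ of them the residual is at most $2^{-q^i}$. ∎

### 3.2 The limit for all methods

We treat two settings together.

- For $\nu=1$, let $\mathcal E$ be the space of $n\times n$ matrices. A Gaussian matrix has independent $N(0,1)$ entries.
- For $\nu=2$, let $\mathcal E$ be the space of symmetric matrices. A Gaussian matrix has independent entries, $N(0,1)$ above the diagonal and $N(0,2)$ on it. Here $F=\nabla f$, and the method may also use $f(x_k)$ in its choices.

Fix positive integers $T,\tau$ such that one of the following holds:
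$$\nu T+(8m+28)\tau\le n, \tag{3.1}$$
$$\tau=1\quad\text{and}\quad\nu T<n. \tag{3.2}$$
Put $M=4\lceil T/\tau\rceil+4$.

**Theorem 3.2** *There is a probability distribution on $\mathcal F_n$, supported on gradient maps when $\nu=2$, under which every $m$-vector method satisfies, almost surely,*
$$\limsup_{k\to\infty}\big(\log^+(1/E_k)\big)^{1/k}\le M^{1/T}.$$

**The equations.** Let $G_0,G_1,\dots$ be independent Gaussian matrices in $\mathcal E$. The event
$$\Omega=\{\|G_j\|\le j+1\text{ for all }j\}$$
has positive probability. For a small $\delta>0$ and $j\ge1$, define
$$r_j=\delta^{M^{j-1}},\quad A_0=I+\delta G_0,\quad A_j=A_{j-1}+r_j^2G_j,\quad c_1=0,\quad c_{j+1}=c_j+r_j^3A_j^{-1}e_1,$$
where $e_1$ is the first coordinate vector.

Let $\mathcal O_j$ be the open ball of radius $r_j$ about $c_j$. Put $\chi_j(x)=\chi(\|x-c_j\|^2/r_j^2)$, where $\chi$ is smooth, equals $1$ on $[0,\frac14]$, and vanishes on $[1,\infty)$. With $F_0(x)=A_0x$ and $y=x-c_j$, set
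$$F_j=F_{j-1}+\begin{cases}\chi_j\,(r_j^2G_jy-r_j^3e_1),&\nu=1,\\[2pt] \nabla\big[\chi_j\,(\tfrac12r_j^2y^TG_jy-r_j^3e_1^Ty)\big],&\nu=2.\end{cases}$$
For $\nu=2$, the potential is $\frac12x^TA_0x$ plus the bracketed terms.

On $\Omega$, the $j$th correction and its first two derivatives are $O((j+1)r_j)$. For small $\delta$, the limit $F=\lim F_j$ is therefore $C^2$, with $\|F'-I\|\le\frac12$, and belongs to $\mathcal F_n$. We may also assume that $\|A_j-I\|\le\frac12$, $\;2r_j^2\|G_j\|\le1$ and $r_j\le\frac18$.

The ball $\mathcal O_{j+1}$ lies in the ball of radius $r_j/2$ about $c_j$. By induction, $F_j(x)=A_j(x-c_{j+1})$ on this latter ball. Thus $x^*=\lim c_j$ and $\|x^*-c_j\|\le r_j/2$. The distribution in Theorem 3.2 is that of $F$ conditioned on $\Omega$. All probabilities below are unconditioned unless stated otherwise.

On $\Omega$, every value of $F_j$ has the form
$$F_j(x)=\alpha_1A_{i-1}y+\alpha_2A_iy+\alpha_3y+\alpha_4e_1,\qquad y=x-c_i, \tag{3.3}$$
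with scalars $\alpha_h$ depending on $x$. To see this, take the largest $i\le j$ with $x\in\mathcal O_i$, or $i=1$ if there is none.

**Tools.** We use two standard properties of semialgebraic dimension [3]. The union of a semialgebraic family with $\omega$ real parameters, whose members have dimension at most $b$, has dimension at most $\omega+b$. If all nonempty fibres of a semialgebraic map have dimension at least $b$, its image has dimension at most that of its domain minus $b$.

**Lemma 3.1** *Let $Z_a\subset\mathbf R^N$ be a semialgebraic family, and let $g$ be Gaussian with a fixed nonsingular covariance. There is $C$, independent of $a$ and of the mean of $g$, such that $\Pr(\operatorname{dist}(g,Z_a)\le t)\le Ct$ whenever $\dim Z_a<N$.*

*Proof* By quantifier elimination, $Z_a$ is described by the signs of polynomials of bounded number and degree. If $\dim Z_a<N$, it lies in the zero set of a nonzero polynomial of bounded degree. Wongkew's theorem [23] bounds the volume of the $t$-neighbourhood of such a zero set, within any unit ball, by $Ct$ for $t\le1$. Sum this bound against the Gaussian density. ∎

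For a subspace $W$ and vectors $b,y$, we also have
$$\operatorname{dist}(b,W+\mathbf Ry)\operatorname{dist}(y,W)=\operatorname{dist}(b,W)\operatorname{dist}(y,W+\mathbf Rb). \tag{3.4}$$
Both sides equal the area spanned by the projections of $b$ and $y$ onto $W^\perp$.

**Short recurrences.** A *scheme at level $j$* acts on $m$ vector registers and two further vectors $\gamma,\ell$. Each of its $\tau$ steps does the following.

1. It forms $Lv$ and $x$ as in Definition 2.1, using $2m+1$ coefficients.
2. For some $1\le i\le j$, it forms the right side of (3.3) plus $\alpha_5\gamma+\alpha_6\ell$, using six coefficients.
3. It keeps $m$ of the resulting $m+2$ vectors and adds to each a combination of the other two, using $2m$ coefficients.

Its output is $\sum_{h=1}^\tau\zeta_h(x^{(h)}-c_j)$, where $x^{(h)}$ is the point formed in step $h$.

The maps $L$, the indices $i$ and the positions kept are part of the scheme, so there are $O(j^\tau)$ schemes. The real coefficients, including the $\zeta_h$, form a vector
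$$\theta\in\mathbf R^\omega,\qquad\omega=(4m+8)\tau.$$

Every subspace of $\mathbf R^{m+2}$ of dimension at most $m$ lies in an $m$-dimensional one with a basis of the form in item 3. Together with (3.3), this shows that on $\Omega$ any $\tau$ steps of a method applied to $F_j$ are reproduced by some scheme and some $\theta$. The stored vectors remain in the span of the registers.

The output is affine in $\gamma$; let $P_\theta$ be its linear part. This matrix is obtained by setting the initial registers, the $c_i$, $e_1$, $\ell$ and the constant terms of the maps $L$ to zero. It depends only on the scheme, on $\theta$ and on $A_0,\dots,A_j$.

**Lemma 3.2** *Assume (3.1), and put $N=\omega+2\tau+6+\nu T$. Almost surely on $\Omega$, for all large $j$,*
$$\sigma_N(I-A_jP_\theta)\ge r_j\quad\text{for every scheme at level $j$ and every }\theta. \tag{3.5}$$

*Proof* Fix a scheme and condition on $G_1,\dots,G_j$. Then $A=A_j$ is Gaussian with fixed covariance, and the differences $A_i-A$ are fixed. In particular, $AP_\theta b$ can be computed with at most $\tau+1$ products with $A$.

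Orthonormalize the vectors multiplied by $A$, omitting dependent ones, to get $y_1,y_2,\dots$. Each $y_i$ is a semialgebraic function of $\theta$, $b$ and $Ay_1,\dots,Ay_{i-1}$. Put
$$U_i=\operatorname{span}(y_1,\dots,y_i),\qquad W_i=AU_{i-1}+U_i+\mathbf Rb,$$
so that $\dim W_i\le2\tau+2$.

If (3.5) fails for this scheme, there are $\theta$ and a unit vector $b$ in the span of the first $N$ coordinate vectors with $\|b-AP_\theta b\|<r_j$. On $\Omega$, identity (3.4) and $\|A\|\le2$ give
$$\operatorname{dist}(b,AU_i)\ge\tfrac12\operatorname{dist}(b,AU_{i-1})\operatorname{dist}(Ay_i,W_i).$$
Hence, for some $i\le\tau+1$, the component $z$ of $Ay_i$ orthogonal to $W_i$ satisfies $\|z\|\le2r_j^{1/(\tau+1)}$.

Consider
$$\tilde A=A-zy_i^T-y_iz^T\in\mathcal E.$$
Since $z\perp U_i$, this matrix agrees with $A$ on $U_{i-1}$. For the same $(\theta,b)$ it produces the same $y_1,\dots,y_i$ and $W_i$, and $\tilde Ay_i\in W_i$. Thus $A$ lies within $O(r_j^{1/(\tau+1)})$ of the semialgebraic set
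$$Z=\bigcup_{\theta,b,i}Z_{\theta,b,i},\qquad Z_{\theta,b,i}=\{A\in\mathcal E:\ y_i\text{ exists and }Ay_i\in W_i\}.$$

For fixed $(\theta,b,i)$, the map $A\mapsto\tilde A$ is onto $Z_{\theta,b,i}$. Each fibre contains the affine space $\{\tilde A+zy_i^T+y_iz^T:z\perp W_i\}$, which has dimension at least $n-2\tau-2$. The pair $(\theta,b)$ has $\omega+N-1$ real parameters, so
$$\dim Z\le\dim\mathcal E-(n-2\tau-2)+\omega+N-1<\dim\mathcal E,$$
where the last inequality follows from (3.1).

At most $2\tau$ of the differences $A_i-A$ occur in the scheme. So the sets $Z$ belong to finitely many semialgebraic families that do not depend on $j$. By Lemma 3.1, the probability that $\Omega$ holds and (3.5) fails is $O(j^\tau r_j^{1/(\tau+1)})$. This is summable, and the Borel–Cantelli lemma applies. ∎

**Progress inside one ball.** Run the method on $F_j$, and let $k_j$ be the first index with $x_k\in\mathcal O_j$. The values received before that evaluation do not depend on $G_j$. When $k_j<\infty$, define
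$$u=c_{j+1}-c_j,\qquad V_t=\operatorname{span}\{x_k-c_j:\ k_j\le k<k_j+t\},\qquad h_t=\operatorname{dist}(u,V_t).$$

**Lemma 3.3** *Almost surely on $\Omega$, for all large $j$ with $k_j<\infty$,*
$$h_{t+\tau}\ge r_j^4h_t\qquad(0\le t<T).$$

*Proof* Write $r=r_j$ and fix $t$. Let $\mathcal H_t$ be the information consisting of the seed, $G_0,\dots,G_{j-1}$, and the action of $G_j$ on $V_t$. The value of $F_j$ at $x$, and its potential when $\nu=2$, depend on $G_j$ only through $G_j(x-c_j)$. So $\mathcal H_t$ determines the stored vectors before step $k_j+t$ and the point $x_{k_j+t}$.

Rotational invariance and induction on $t$ show that, given $\mathcal H_t$, the unobserved part of $G_j$ is still Gaussian. This part is the restriction to $V_t^\perp$ when $\nu=1$, and the compression to $V_t^\perp$ when $\nu=2$.

Let $\ell\perp V_t$ be a unit vector determined by $\mathcal H_t$. Put $Y=\mathbf R^n$ if $\nu=1$, and $Y=(V_t+\mathbf R\ell)^\perp$ if $\nu=2$. Let $\gamma$ be the projection of $G_j\ell$ onto $Y$, and set
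$$A'=A_j-r^2\big(\gamma\ell^T+(\nu-1)\ell\gamma^T\big).$$
Given $\mathcal H_t$ and $A'$, the vector $\gamma$ is standard Gaussian in $Y$. On $\Omega$ we have $\|A'\|\le3$.

*Case (3.1).* Suppose that $\Omega$ and (3.5) hold and that $h_{t+\tau}<r^4h_t$. Fix an orthonormal basis of $V_t^\perp$ determined by $\mathcal H_t$. For one of its vectors $\ell$, the number $\beta=r^2\ell^Tu$ satisfies $|\beta|\ge r^2h_t/\sqrt n$. Since $A_ju=r^3e_1$,
$$A'u=r^3e_1-\beta\gamma-\beta'\ell \tag{3.6}$$
for some scalar $\beta'$.

Start a scheme from the stored vectors before step $k_j+t$, and run it with $A'$ in place of $A_j$. Write its output as $P'_\theta\gamma+w_\theta$. For each scheme and each $\theta$, both $P'_\theta$ and $w_\theta$ are determined by $\mathcal H_t$ and $A'$.

The range of $A_j-A'$ lies in $\operatorname{span}(\gamma,\ell)$, so the coefficients $\alpha_5,\alpha_6$ can compensate for this replacement. Therefore some scheme, some $\theta$ and some $v\in V_t$ satisfy
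$$\|u-v-P'_\theta\gamma-w_\theta\|=h_{t+\tau}.$$

Let $Q$ be the orthogonal projector onto $(A'V_t+\operatorname{span}(e_1,\ell))^\perp$. Apply $-QA'/\beta$ to the vector in the last display, use (3.6), and absorb the factor $-1/\beta$ into the output coefficients $\zeta_h$. For the resulting $\theta$,
$$\|X_\theta\gamma-QA'w_\theta\|\le\frac{3h_{t+\tau}}{|\beta|}\le3\sqrt n\,r^2,\qquad X_\theta=Q(I-A'P'_\theta)\big|_Y. \tag{3.7}$$

The matrix $A_j$ occurs at most $\tau+1$ times in the computation of $I-A_jP_\theta$. Replacing these occurrences one at a time by $A'$ changes the result by rank at most $2\tau+2$. The projector $Q$ has corank at most $t+2$, and $Y$ has codimension at most $(\nu-1)(t+1)$. Weyl's inequalities and (3.5) now give
$$\sigma_{\omega+1}(X_\theta)\ge\sigma_N(I-A_jP_\theta)\ge r. \tag{3.8}$$

Let $\Pi_\theta$ project onto the left singular vectors of $X_\theta$ with singular values at least $r$. Define
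$$Z'=\{y\in Y:\ \Pi_\theta(X_\theta y-QA'w_\theta)=0\text{ for some $\theta$ with }\operatorname{rank}\Pi_\theta>\omega\}.$$
This is an $\omega$-parameter union of affine subspaces of $Y$, each of codimension greater than $\omega$. Hence $\dim Z'<\dim Y$.

For each scheme, $Z'$ is determined by $\mathcal H_t$ and $A'$. After choosing orthonormal coordinates in $Y$, it belongs to one of finitely many semialgebraic families that do not depend on $j$.

By (3.7) and (3.8), $\operatorname{dist}(\gamma,Z')\le3\sqrt n\,r$. Apply Lemma 3.1 conditionally on $\mathcal H_t$ and $A'$, and sum over $t$, $\ell$ and the schemes. The event under consideration has probability $O(j^\tau r_j)$. Lemma 3.2 and the Borel–Cantelli lemma finish this case.

*Case (3.2).* There is nothing to prove if $V_{t+1}=V_t$. Otherwise choose $\ell$ so that $V_{t+1}=V_t+\mathbf R\ell$, and put $W=A_jV_t+\mathbf Re_1$.

The space $Y\cap W^\perp$ is determined by $\mathcal H_t$ and has dimension at least $n-\nu(t+1)\ge1$. For a unit vector $y$ in it, $y^TA_j\ell$ is conditionally Gaussian with standard deviation $r^2$. So $\operatorname{dist}(A_j\ell,W)\ge r^3$, except with probability at most $r$.

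On $\Omega$, the distance from $r^3e_1$ to $A_jV_t$ lies between $h_t/2$ and $2h_t$, and likewise for $t+1$. Identity (3.4) then gives $h_{t+1}\ge r^3h_t/8\ge r^4h_t$. The Borel–Cantelli lemma again applies. ∎

*Proof of Theorem 3.2* Work on $\Omega$. We have $h_0=\|u\|\ge r_j^3/2>r_j^4$. For all large $j$ with $k_j<\infty$, Lemma 3.3 gives
$$h_T>r_j^{4\lceil T/\tau\rceil+4}=r_{j+1}.$$
Thus none of the $T$ evaluations starting at $k_j$ lies in $\mathcal O_{j+1}$.

The runs on $F$ and on $F_j$ coincide until $\mathcal O_{j+1}$ is entered. So $k_j$ is also the entry time for the run on $F$, and $k_{j+1}\ge k_j+T$ for all large $j$. For $k<k_j$ we have $E_k\ge r_j/2$. Consequently $\log^+(1/E_k)=O(M^{k/T})$, as required. ∎

### 3.3 Proof of Theorem 1.1

For the lower estimates, take $s=\lfloor(m-12)/3\rfloor$ and $q=\lfloor m/\log m\rfloor$ in Theorem 3.1. For $15\le m\le n$ we have $s\ge m/17$, $q\ge5$ and $d\le34n/m$. Hence $K\le n(1+41/\log m)$, and
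$$n\log\rho(n,m)\ge\frac{\log\lfloor m/\log m\rfloor}{1+41/\log m}. \tag{3.9}$$

For the upper estimates, put
$$\eta=\frac1{\log m},\qquad T=\Big\lfloor\frac{(1-\eta)n}{\nu}\Big\rfloor,\qquad \tau=\max\Big\{1,\Big\lfloor\frac{\eta n}{8m+28}\Big\rfloor\Big\}.$$
Then (3.1) or (3.2) holds. Since $\eta n\ge2$, we have $\nu T\ge(1-2\eta)n$. Also $\tau\ge\eta n/(20m)$, which gives $M\le81m\log m$.

By Theorem 3.2 and Fubini's theorem, every method has an equation on which its order is almost surely at most $M^{1/T}$, and
$$n\log M^{1/T}\le\nu\,\frac{\log(81m\log m)}{1-2/\log m}. \tag{3.10}$$
The right side of (3.9) is $\log m-\log\log m+O(1)$, and that of (3.10) is $\nu(\log m+\log\log m)+O(1)$. Both lie between positive absolute multiples of $\log m$. ∎

## 4 Consequences and evaluation counts

**Corollary 4.1** *For methods as in Definition 2.1 on the class $\mathcal F_n$, the following hold as $n\to\infty$.*

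*(i) For fixed $m\ge15$, the best order is $1+\Theta(1/n)$. The same is true for gradient maps when values of the potential are available.*

*(ii) If $m=\lfloor n^b\rfloor$ with fixed $0<b\le1$, then $\log\rho(n,m)/\log\rho_{\rm sec}\to b$.*

Both statements follow directly from Theorem 1.1.

Part (i) applies to the methods of [21] with every choice of Dai–Liao parameter, spectral coefficient, modified secant equation and line search. No such choice can guarantee an order above $1+O(1/n)$, whereas $\rho_{\rm sec}=1+(1+o(1))(\log n)/n$. Part (ii) shows, for example, that $\sqrt n$ vectors asymptotically give half the efficiency of the full secant method.

Table 1 lists the asymptotic number $K/\log_2q$ of evaluations needed to double the number of correct digits. We use $n=10^5$, the largest dimension tested in [21]. The entries are computed from the formulas and are not experimental results.

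**Table 1** Evaluations per doubling of the correct digits

| Method | Stored vectors | Evaluations |
|---|---|---|
| Algorithm 2.2, $s=1$, $q=4$ | 15 | $3.00\,n$ |
| Algorithm 2.2, $s=10$, $q=8$ | 42 | $0.63\,n$ |
| Algorithm 2.2, $s=100$, $q=32$ | 312 | $0.27\,n$ |
| Algorithm 2.2, $s=1000$, $q=256$ | 3012 | $0.16\,n$ |
| Full secant method | of order $n$ | $0.075\,n$ |

The cyclic search through $\Gamma$ serves only to make the guarantee deterministic. By the proof of Lemma 2.1, a parameter drawn from any distribution with a density is good with probability one. We have not bounded the length of the initial phase or analysed rounding errors, and either may matter in practice.

## 5 Conclusion

For uniformly monotone Lipschitz equations with a locally Lipschitz Jacobian, the best order of an $m$-vector method is $m^{(1+o(1))/n}$ per evaluation as $m\to\infty$ with $m\le n$. A hyperplane projection method with $O(mn)$ storage attains this order, and unlimited scalar information does not improve it.

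The $\log\log m$ term is not determined, and a factor of two remains open for gradient systems. We have also not proved the limit for analytic maps, or for methods that operate on individual coordinates in a data-dependent way.
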